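# Randomized Mechanisms with Predictions for Facility Location with Candidate Locations: Optimal Trade-offs on Trees and Impossibility Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strategy-proof mechanisms that place one facility at a candidate location, given a prediction of the optimal one. For the social cost on the line, Fang, Fang, Liu, Nong and Voudouris showed that the optimal deterministic trade-off between consistency α and robustness β is (α−1)(β−1) = 4. We determine what randomization can achieve, for worst-case candidate sets, in every geodesic metric space. On every tree, including the line, we give an anonymous and universally group strategy-proof mechanism that is (1+λ)-consistent and (1+1/λ)-robust for any λ ∈ (0,1]. Among guarantees that hold for every number of agents, this trade-off is optimal even under strategy-proofness in expectation. Every geodesic space that is not a tree contains three candidate locations on which predictions do not help: with n ≥ 2 agents, finite robustness forces consistency at least 3−2/n, a ratio that random dictatorship attains without predictions. We also determine the optimal randomized trade-off for an obnoxious facility on the line under the social utility objective.

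**Keywords** Mechanism design with predictions · Facility location · Candidate locations · Randomized mechanisms · Consistency · Robustness

## 1 Introduction

A planner who chooses a site for a public facility often has a forecast of the best site as well as the residents' reports. Mechanism design with predictions asks how much weight the forecast can safely receive. A mechanism is judged by its approximation ratio when the forecast is right, called *consistency*, and by its ratio under an arbitrary forecast, called *robustness*.

Fang et al. [13] studied this question when the facility must be built at one of a given set of candidate locations on the line. For the social cost, they gave a deterministic group strategy-proof mechanism that is (3−γ)/(1+γ)-consistent and (3+γ)/(1−γ)-robust for γ ∈ [0,1), and they proved this optimal among deterministic strategy-proof mechanisms. They obtained the same curve for the social utility of an obnoxious facility. They asked whether randomization helps, and whether good guarantees are possible in other spaces, such as trees and cycles.

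We answer both questions for the social cost. Randomization halves the excess over 1 in both ratios at once, and the improved guarantee holds on all trees. No further improvement is possible, and trees are the only geodesic spaces in which such a trade-off exists for all candidate sets.

### 1.1 Related Work

**Mechanisms with Predictions.** Consistency and robustness come from online algorithms [17] and were brought to mechanism design by Agrawal et al. [1] and Xu and Lu [22]. Randomized mechanisms with predictions for facility location without candidate constraints appear in [3, 5, 7]. Istrate and Bonchis [16] treat deterministic mechanisms for an obnoxious facility. Berger et al. [6] study predictions in metric voting without incentive constraints.

The closest work besides [13] is that of Balkanski and Zhu [4] on strategy-proof learning. For constant functions on a subset of the line they obtain the deterministic pair (1+λ, 1+4/λ). For classification with *two* labelings they give a randomized mechanism with the pair (1+λ, 1+1/λ). We therefore claim no novelty for this guarantee on two candidates. Our contribution is to attain it for arbitrary candidate sets on arbitrary trees and to prove it optimal. They also show that, for general sets of labelings, advice cannot substantially improve the ratio 3 while robustness stays bounded by a constant.

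**Facility Location Games.** Approximate mechanism design without money was initiated by Procaccia and Tennenholtz [19]. With candidate locations and no predictions, Feldman, Fiat and Golomb [14] showed that the optimal randomized ratio on the line is 2. For mechanisms that receive locations in a Euclidean space of higher dimension, their bounds are 2 and 3 (Figure 3 of the arXiv version). Random dictatorship has ratio 3−2/n in every metric space, and this is known to be optimal on suitable binary cubes; see [18]. Lotteries proportional to squared vote counts are used in [2, 18], and our mechanism builds on that idea.

Schummer and Vohra [20] characterized the deterministic onto strategy-proof rules on networks and found a sharp difference between trees and networks with cycles. Our deterministic building blocks are generalized median rules of the kind they study. Our impossibility result uses Hylland's random dictatorship theorem [12, 15]. For an obnoxious facility on a segment, Cheng, Yu and Zhang [9] gave a randomized 3/2-approximation without predictions.

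### 1.2 Our Contribution

**Facility Location Game on Trees.** For every tree, every compact candidate set and every λ ∈ (0,1], we give an anonymous, universally group strategy-proof mechanism that is (1+λ)-consistent and (1+1/λ)-robust for the social cost (Theorem 1). With λ = (1−γ)/(1+γ), the guarantee of [13] improves as follows:

$$\left(\frac{3-\gamma}{1+\gamma},\ \frac{3+\gamma}{1-\gamma}\right)\quad\longrightarrow\quad\left(\frac{2}{1+\gamma},\ \frac{2}{1-\gamma}\right).$$

No mechanism that is strategy-proof in expectation does better for all n (Theorem 2). With prediction error at most δ, the ratio is at most min{1+λ+δ, 1+1/λ} (Theorem 3). The case λ = 1 extends the ratio 2 of [14] from the line to trees.

On the line, one could randomize over order statistics. On a tree, a low quota can be met by several branches at once. We avoid this by sampling a voting rule in which two disjoint coalitions never both win, while every coalition wins with exactly the probability that the analysis needs.

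**Facility Location Game Beyond Trees.** We prove that every geodesic space other than a tree contains three points, each of which is strictly the farthest of the three from some location (Lemma 5). With these points as candidates and n ≥ 2, every strategy-proof mechanism of finite robustness has consistency at least 3−2/n, and at least 2n−1 if it is deterministic (Theorem 5). Both bounds are attained without predictions. This covers every network with a cycle and every normed space of dimension at least two. In particular, it closes the Euclidean gap in [14] mentioned above.

**Obnoxious Facility Location Game.** For the social utility on the line, we give a universally group strategy-proof mechanism with consistency 1+λ²/(1+λ) and robustness 1+1/(λ(1+λ)), for λ ∈ (0,1]. This is optimal among guarantees valid for all n and all candidate sets (Theorems 6 and 7). At consistency 1+ε, the optimal robustness thus falls from 1+4/ε to Θ(1/√ε).

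### 1.3 Paper Organization

Section 2 sets up the model. Section 3 treats the social cost, first on trees and then in all other geodesic spaces. Section 4 treats the obnoxious facility, and Section 5 lists open problems.

## 2 Preliminaries

A metric space (X,d) is *geodesic* if any two points u, v are joined by a path of length d(u,v). We assume that X is geodesic and has at least two points. Examples include normed spaces and connected finite networks in which all points of the edges are locations.

A *tree* (an ℝ-tree) is a geodesic space in which any two points u, v are joined by a unique arc, written [u,v]. We use two standard facts about trees. First, the segments between three points form a possibly degenerate tripod, so that

$$[u,v]\subseteq[u,w]\cup[w,v]\qquad\text{for all }u,v,w. \tag{1}$$

Second, the segments between finitely many points form a finite weighted tree.

The agents N = {1,…,n} have private locations **x** = (x₁,…,xₙ) ∈ Xⁿ. The set M ⊆ X of candidate locations is nonempty, compact and public. Fix a well-order of M; if M is finite, this is just any linear order. Let π(z) be the first candidate, in this order, among those closest to z.

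**Single facility location game.** The cost of agent i for y ∈ M is d(xᵢ,y). The social cost is SC(y) = Σᵢ d(xᵢ,y), and OPT is its minimum over M.

**Single obnoxious facility location game.** Here d(xᵢ,y) is the utility of agent i. The social utility is SU(y) = Σᵢ d(xᵢ,y), and OPT is its maximum over M.

**Strategyproofness.** A mechanism f maps a reported profile and a prediction ô ∈ M to a random candidate f(**x**,ô). It may depend on n and M. It is *anonymous* if permuting the reports does not change the output distribution. It is *strategy-proof* (SP) if no agent can improve her expected cost or utility by misreporting, whatever the prediction and the other reports.

A deterministic mechanism is *group strategy-proof* (GSP) if no nonempty coalition has a joint misreport that strictly benefits all its members. A mechanism is *universally GSP* if it is a lottery, independent of the reports, over deterministic GSP mechanisms. Such a mechanism is SP.

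**Consistency and robustness.** A mechanism is *α-consistent* if E[SC(f(**x**,ô))] ≤ α·OPT whenever ô is optimal for **x**. It is *β-robust* if E[SC(f(**x**,ô))] ≤ β·OPT for all **x** and ô. In the obnoxious game, the inequalities are OPT ≤ α·E[SU] and OPT ≤ β·E[SU]. A β-robust mechanism is β-consistent, so only pairs with α ≤ β matter.

Following [13], the *prediction error* for the social cost is at most δ if n·d(ô,o) ≤ δ·OPT for some optimal candidate o.

## 3 Single Facility Location Game

### 3.1 Social Cost on Trees

Let X be a tree. A *committee* is a family W of nonempty subsets of N such that N ∈ W, every superset of a member is a member, and any two members intersect. For a profile **x** and a root r ∈ X, put

$$N_r(z)=\{i\in N: z\in[r,x_i]\}.$$

**Lemma 1** *For every committee W, the set {z : N_r(z) ∈ W} is a segment [r,p].*

*Proof* The set is the union, over S ∈ W, of the sets ⋂_{i∈S}[r,xᵢ]. Each of these is a segment starting at r. If S, S′ ∈ W, they share an agent i, so their segments are initial parts of [r,xᵢ] and hence are nested. The union is the longest of these finitely many segments. □

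We call p = p_W(**x**,r) the *pivot*. It is reached by walking away from r for as long as the agents ahead form a member of W. Our mechanism samples a committee, starts the walk at the prediction, and rounds the pivot to a candidate.

---

**Mechanism 1**

**Input:** A profile **x**, candidates M, a prediction ô ∈ M, and λ ∈ (0,1].

1. Run independent rounds. In each round, draw two agents i, j independently and uniformly from N, and independently *mark* the round with probability λ². Stop after the first marked round with i = j.
2. A round *accepts* S ⊆ N if it is marked and i, j ∈ S. It *rejects* S if i, j ∉ S. Let W consist of the sets S for which the first round that accepts or rejects S accepts it.
3. **Return** π(p_W(**x**,ô)).

---

The sampling stops after n/λ² rounds in expectation, and its last round accepts or rejects every set.

**Lemma 2** *The family W is a committee. If |S| = tn, then*

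$$\Pr[S\in W]=q(t):=\frac{\lambda^2t^2}{\lambda^2t^2+(1-t)^2}.$$

*Proof* No round rejects N, and no round accepts ∅. If S ⊆ S′, then a round that accepts S accepts S′, and a round that rejects S′ rejects S. So W is closed under supersets.

Suppose S, S′ ∈ W are disjoint, and consider the first round that accepts one of them. It rejects the other before that set has been accepted, a contradiction.

Each round accepts S with probability λ²t² and rejects it with probability (1−t)², which gives the formula. □

**Lemma 3** *Mechanism 1 is anonymous and universally GSP.*

*Proof* The distribution of W is independent of the reports and invariant under permutations of N. It remains to prove that the rule is GSP for fixed W and r = ô.

Suppose a coalition G changes the pivot from p to p′ ≠ p. Write N′_r for the sets defined by the misreported profile. We first show that

$$p\in[x_i,p']\quad\text{for some } i\in G. \tag{2}$$

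*Case 1: p ∉ [r,p′].* Then N_r(p) ∈ W and N′_r(p) ∉ W, so some i ∈ G has p ∈ [r,xᵢ]. By (1), p ∈ [xᵢ,p′].

*Case 2: p ∈ [r,p′].* Suppose (2) fails. The segments [xᵢ,p′], for i ∈ G, are closed and avoid p, so some z ∈ [p,p′]∖{p} lies outside all of them. Since z ∈ [r,p′], we have N′_r(z) ∈ W, and (1) gives z ∈ [r,xᵢ] for every i ∈ G. Therefore N_r(z) ⊇ N′_r(z), and so N_r(z) ∈ W. This contradicts z ∉ [r,p].

Now take i as in (2), and let g = π(p) and g′ = π(p′). By (1), p lies in [xᵢ,g′] or in [g′,p′]. In the first case,

$$d(x_i,g')=d(x_i,p)+d(p,g')\ge d(x_i,p)+d(p,g)\ge d(x_i,g).$$

In the second case,

$$d(p',g')=d(p',p)+d(p,g')\ge d(p',p)+d(p,g)\ge d(p',g)\ge d(p',g').$$

Equality holds throughout, so both g and g′ are closest to p and closest to p′. The tie-breaking rule then forces g = g′. In neither case does i benefit. □

**Theorem 1** *For the single facility location game on any tree, Mechanism 1 is (1+λ)-consistent and (1+1/λ)-robust under the social cost objective.*

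*Proof* Let o be an optimal candidate, and let H be the finite tree spanned by o, ô, x₁,…,xₙ. Call z ∈ H *regular* if it is neither one of these points nor a branch point of H. All but finitely many points of H are regular, and removing a regular point leaves two components. Every pivot with root o or ô is a non-regular point of H.

Put S_z = N_o(z) and s(z) = |S_z|/n. Integrating with respect to length,

$$OPT=n\int_H s(z)\,dz.$$

Let p be the pivot of the mechanism. Since o ∈ M, we have d(p,π(p)) ≤ d(p,o). Hence

$$d(x_i,\pi(p))\le d(x_i,p)+d(p,o)=d(x_i,o)+2\,\mathrm{length}\big([o,p]\setminus[o,x_i]\big),$$

where the equality is read off the tripod on xᵢ, o, p. Summing over the agents and taking expectations gives

$$\mathbb E[SC(\pi(p))]\le OPT+n\int_H 2(1-s(z))\Pr\big[z\in[o,p]\big]\,dz. \tag{3}$$

Fix a regular point z and write s = s(z).

*Case 1: z ∉ [o,ô].* Then o and ô lie in the same component of H∖{z}, so N_ô(z) = S_z. Thus z ∈ [o,p] if and only if z ∈ [ô,p], which means S_z ∈ W. By Lemma 2, the integrand in (3) is

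$$2(1-s)q(s)=\lambda s\cdot\frac{2\lambda s(1-s)}{\lambda^2s^2+(1-s)^2}\le\lambda s.$$

*Case 2: z ∈ [o,ô].* Then o and ô lie in different components, so N_ô(z) = N∖S_z. Thus z ∈ [o,p] if and only if z ∉ [ô,p], which means N∖S_z ∉ W. The integrand is

$$2(1-s)\big(1-q(1-s)\big)=\frac{s}{\lambda}\cdot\frac{2\lambda s(1-s)}{s^2+\lambda^2(1-s)^2}\le\frac s\lambda.$$

**Consistency:** If ô is optimal, take o = ô. Only Case 1 occurs, and (3) is at most (1+λ)OPT.

**Robustness:** Since λ ≤ 1, the integrand is at most s/λ in both cases, and (3) is at most (1+1/λ)OPT. □

Two candidates suffice for a matching lower bound. We use the following observation, which is essentially due to Feldman et al. [14].

**Lemma 4** *In either game, let |M| = 2, let f be SP, and fix the prediction. Suppose that in two profiles every agent has a strict preference between the candidates, and that each agent's preference is the same in both. Then f gives the same lottery on the two profiles.*

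*Proof* Change one agent's location at a time. At both of her locations she wants to maximize the probability of the same candidate. Strategy-proofness in the two directions shows that this probability does not change. □

**Theorem 2** *Let X be a geodesic space and let M consist of two points. If for every n there is an SP mechanism that is α-consistent and β-robust under the social cost objective, with α and β finite, then (α−1)(β−1) ≥ 1.*

*Proof* After scaling, identify a geodesic between the candidates with [0,1]. Fix the prediction 0 and an integer 0 < k < n, and put ρ = k/(n−k). By Lemma 4, candidate 1 has the same probability θ in the following two profiles, for all small ε > 0.

- The first k agents are at 1/2+ε and the others are at 0. The prediction is the unique optimum. As ε → 0, SC(0) → k/2 and SC(1) → k/2+(n−k). Hence α ≥ 1+2θ/ρ.
- The first k agents are at 1 and the others are at 1/2−ε. As ε → 0, SC(1) → (n−k)/2 and SC(0) → (n−k)/2+k. Hence β ≥ 1+2(1−θ)ρ.

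Eliminating θ gives (α−1)ρ + (β−1)/ρ ≥ 2. This holds for every positive rational ρ, and the infimum of the left side is 2√((α−1)(β−1)). □

Consequently, on any tree, a pair 1 ≤ α ≤ β < ∞ is achievable for all n and M if and only if (α−1)(β−1) ≥ 1. For the "if" direction, note that β ≥ 2 and take λ = 1/(β−1).

Next we bound the ratio in terms of the prediction error. As in [13], we compare the outputs under two predictions.

**Theorem 3** *On any tree, if the prediction error is at most δ, then Mechanism 1 is min{1+λ+δ, 1+1/λ}-approximate under the social cost objective.*

*Proof* Let o be an optimal candidate with n·d(ô,o) ≤ δ·OPT. Fix W, and let p = p_W(**x**,o) and p̂ = p_W(**x**,ô). We claim that d(π(p),π(p̂)) ≤ d(o,ô). Assume p ≠ p̂, and use the notation of Theorem 1.

For a regular point z ∉ [o,ô], both z ∈ [o,p] and z ∈ [ô,p̂] are equivalent to S_z ∈ W. Since z does not separate o from ô, it does not separate p from p̂. Thus all regular points of [p,p̂] lie in [o,ô], and hence [p,p̂] ⊆ [o,ô].

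A regular point z ∈ [o,ô] cannot lie in both [o,p] and [ô,p̂], because S_z and N∖S_z cannot both belong to W. So the four points occur in the order o, p, p̂, ô. Since o, ô ∈ M,

$$d(\pi(p),\pi(\hat p))\le d(o,p)+d(p,\hat p)+d(\hat p,\hat o)=d(o,\hat o).$$

It follows that SC(π(p̂)) ≤ SC(π(p)) + δ·OPT. Take expectations and apply the consistency bound to π(p). The second term of the minimum is the robustness bound. □

### 3.2 Social Cost Beyond Trees

Call a set of three distinct points *exposed* if, for each of its points c, there is a location z ∈ X strictly farther from c than from the other two. Three equally spaced points on a circle are exposed, as are the vertices of a Euclidean equilateral triangle. Exposure is the failure of the "never worst" form of Sen's value restriction [21]. The next lemma shows that it occurs in every geodesic space other than a tree. Chatterji and Niblo [8] give a related characterization of trees through intersections of balls, which we do not use.

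**Lemma 5** *A geodesic space with no exposed triple is a tree.*

*Proof* By assumption, among any three distinct points there is one that is never strictly the farthest.

*Step 1: If d(u,x) = d(u,x′) = ρ > 0 and d(x,x′) ≤ ρ, then some point w is at distance exactly ρ/2 from each of u, x, x′.*

This is clear if x = x′, so assume x ≠ x′. Suppose x′ is never strictly the farthest of u, x, x′, and let w be a midpoint of u and x. Then d(w,x′) ≤ ρ/2, and equality holds because d(u,x′) = ρ. The case of x is symmetric.

Suppose instead that u is never strictly the farthest. Looking from x gives ρ ≤ d(x,x′), so d(x,x′) = ρ. A midpoint w of x and x′ then has d(w,u) ≤ ρ/2, again with equality.

*Step 2: Geodesics are unique.*

If two different geodesics join u to v, there are points x ≠ x′ and numbers ρ, σ > 0 with

$$d(u,x)=d(u,x')=\rho,\qquad d(v,x)=d(v,x')=\sigma,\qquad d(u,v)=\rho+\sigma. \tag{4}$$

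Let D = d(x,x′). If ρ ≥ D, replace u by the point w of Step 1. The triangle inequality through x and through u gives d(w,v) = ρ/2+σ, so (4) holds with ρ halved. Repeating this, and doing the same for v, we may assume ρ, σ < D.

Now consider the triple {u,v,x′}. The point u is strictly the farthest from v, the point v is strictly the farthest from u, and x′ is strictly the farthest from x. So the triple is exposed, a contradiction.

From now on, [u,v] denotes the unique geodesic from u to v.

*Step 3: Arcs are unique.*

Let m be an interior point of [u,v]. For x, x′ ≠ m, write x ∼ x′ if [m,x] and [m,x′] share an initial segment of positive length. This is an equivalence relation, and u ≁ v.

Suppose d(x,x′) ≤ d(m,x)/3, and put ρ = min{d(m,x), d(m,x′)} ≥ 2d(m,x)/3. Let y ∈ [m,x] and y′ ∈ [m,x′] be at distance ρ from m. One of them is the original endpoint, and the other is within d(x,x′) of its original endpoint. Hence d(y,y′) ≤ 2d(x,x′) ≤ ρ. By Step 1, the pairs (m,y) and (m,y′) have a common midpoint w. By Step 2, both [m,x] and [m,x′] contain [m,w], so x ∼ x′.

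The equivalence classes are therefore open, and every connected set containing u and v contains m. So every arc from u to v contains [u,v]. A connected subset of an arc that contains both its endpoints is the whole arc, so the arc equals [u,v]. □

We need the following classical result. For a finite set M, let 𝒰 be the set of functions u : M → [0,1] that attain the value 0, and that attain the value 1 at exactly one point, called the *top* of u.

**Theorem 4 (Hylland [15]; see Dutta, Peters and Sen [12])** *Let |M| ≥ 3, and let φ map 𝒰ⁿ to lotteries on M. Suppose that no agent can raise her expected utility by misreporting, and that φ selects g with probability 1 whenever all agents have top g. Then there are weights μ₁,…,μₙ ≥ 0 summing to 1 such that, at every profile, each g ∈ M has probability equal to the total weight of the agents with top g.*

**Theorem 5** *Let X be a geodesic space that is not a tree. There is a set M of three candidates such that, for every n ≥ 2, every SP mechanism with finite robustness has consistency at least 3−2/n under the social cost objective. If the mechanism is deterministic, its consistency is at least 2n−1. Both ratios are attained without predictions, for every candidate set.*

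*Proof* By Lemma 5, we may take an exposed triple M = {a,b,c}. For a location z whose three distances to M are not all equal, define

$$u_z(g)=\frac{\max_{h\in M}d(z,h)-d(z,g)}{\max_{h\in M}d(z,h)-\min_{h\in M}d(z,h)}\qquad(g\in M).$$

For an agent at z, minimizing expected cost is the same as maximizing the expectation of u_z.

*Every u ∈ 𝒰 equals u_z for some z.* Start at a location from which c is strictly the farthest, and move along a geodesic towards whichever of a, b is farther (either one in case of a tie). The distance to that target falls at unit speed, so it stays strictly below the distance to c. By continuity, we meet a point z_{ab} with

$$d(z_{ab},a)=d(z_{ab},b)<d(z_{ab},c).$$

Define z_{ac} in the same way. Follow a geodesic from z_{ab} to a, and then a geodesic from a to z_{ac}. On the first part, d(z,a) ≤ d(z,b) and d(z,a) < d(z,c). On the second part, the same holds with b and c exchanged.

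So along this path u_z is defined and continuous in z, with u_z(a) = 1 and min{u_z(b), u_z(c)} = 0. The difference u_z(b)−u_z(c) goes from 1 to −1 and therefore takes every value in (−1,1). This yields every member of 𝒰 with top a. The other tops are symmetric.

*The mechanism induces a random dictatorship.* Relabel and scale so that a, b are a closest pair in M and d(a,b) = 1. For ε ∈ (0,1/2), let y be the point at distance 1/2+ε from a on a geodesic from a to b. Then d(y,b) = 1/2−ε and d(y,c) ≥ 1/2+ε, so u_y ∈ 𝒰 has top b.

For each u ∈ 𝒰, choose a location ζ(u) that realizes it, with ζ(u_a) = a and ζ(u_y) = y. Given an SP mechanism f with finite robustness, define

$$\varphi(u_1,\dots,u_n)=f\big((\zeta(u_1),\dots,\zeta(u_n)),\,a\big).$$

No agent can gain by misreporting to φ.

If all agents are at a candidate g, then OPT = 0, so finite robustness forces the outcome g. Move the agents one at a time to locations whose unique closest candidate is g. The outcome remains g with probability 1, since otherwise the agent who has just moved would gain by reporting g. Thus Theorem 4 applies to φ.

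*The lower bounds.* Choose i with μᵢ ≥ 1/n. Place agent i at y and all others at a. Then SC(a) = 1/2+ε and SC(b) = n−1/2−ε, while SC(c) ≥ n−1. So the prediction a is the unique optimum. The mechanism selects b with probability μᵢ, and its consistency is at least

$$1+\mu_i\,\frac{n-1-2\varepsilon}{1/2+\varepsilon}.$$

Using μᵢ ≥ 1/n and letting ε → 0 gives 3−2/n. For a deterministic mechanism we must have μᵢ = 1, which gives 2n−1.

*The upper bounds.* These are known, and we include the short argument. The rule that returns π(x_j) for a fixed agent j is SP. For an optimal o we have d(x_j,π(x_j)) ≤ d(x_j,o), and so d(o,π(x_j)) ≤ 2d(x_j,o). Therefore

$$SC(\pi(x_j))\le OPT+2(n-1)\,d(x_j,o).$$

This is at most (2n−1)OPT, and its average over a uniformly random j is (3−2/n)OPT. □

The assumption of finite robustness is necessary, since the mechanism that always returns ô is SP and 1-consistent.

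## 4 Single Obnoxious Facility Location Game

We now take X = ℝ and maximize the social utility. Let a < b be the extreme candidates; the case of a single candidate is trivial. By convexity, one of a, b is optimal, and as in [13] we assume ô ∈ {a,b}. For λ ∈ (0,1], put

$$A=\frac{\lambda^2}{1+\lambda+\lambda^2},\qquad B=\frac{1}{1+\lambda+\lambda^2}.$$

Then A ≤ B and A+B+√(AB) = 1.

---

**Mechanism 2**

**Input:** A profile **x**, candidates M, a prediction ô ∈ {a,b}, and λ ∈ (0,1].

1. Let e be the other extreme candidate. Let t be the fraction of agents with d(xᵢ,e) > d(xᵢ,ô).
2. Put h(t) = min{1, A(2−t)/(2−2t)} for t < 1, and h(1) = 1.
3. Draw U uniformly from [0,1). **Return** e if U < h(t), and ô otherwise.

---

**Theorem 6** *For the single obnoxious facility location game on the line, Mechanism 2 is anonymous and universally GSP. Under the social utility objective, it is (1+λ²/(1+λ))-consistent and (1+1/(λ(1+λ)))-robust.*

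*Proof* The output distribution depends only on t and ô, so the mechanism is anonymous.

**GSP:** Fix U, and note that h is nondecreasing. If all members of a coalition gain from a change from ô to e, they are all counted in t already and cannot increase it. If all gain from a change from e to ô, none is counted in t, and they cannot decrease it. So neither change can occur.

For the ratios, let {g,g′} = {a,b} with g optimal. Suppose that at least sn agents weakly prefer g′. Each of them is at distance at least (b−a)/2 from g′, and every other agent gains at most b−a by switching to g. Thus SU(g′) ≥ sn(b−a)/2 and SU(g)−SU(g′) ≤ (1−s)n(b−a), which gives

$$1-\frac{SU(g')}{SU(g)}\le\frac{2-2s}{2-s}. \tag{5}$$

Let L = 1 − E[SU]/OPT be the relative loss of the mechanism.

**Consistency:** If ô is optimal, then (5) with s = t gives L ≤ h(t)(2−2t)/(2−t) ≤ A. The ratio is at most 1/(1−A) = 1+λ²/(1+λ).

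**Robustness:** If e is optimal, then (5) with s = 1−t gives L ≤ (1−h(t))·2t/(1+t). This bound is zero if t = 0 or h(t) = 1. Otherwise put ρ = t/(1−t), so that h(t) = A(1+ρ/2) and (1+t)/(2t) = 1+1/(2ρ). By the AM–GM inequality,

$$A\Big(1+\frac\rho2\Big)+B\Big(1+\frac1{2\rho}\Big)\ge A+B+\sqrt{AB}=1.$$

Hence L ≤ B. Since A ≤ B, the ratio is always at most 1/(1−B) = 1+1/(λ(1+λ)). □

**Theorem 7** *Let M = {0,1} ⊂ ℝ. Suppose that for every n there is an SP mechanism that is α-consistent and β-robust under the social utility objective, with α and β finite. Then A′ = 1−1/α and B′ = 1−1/β satisfy A′+B′+√(A′B′) ≥ 1.*

*Proof* Fix the prediction 0 and an integer 0 < k < n, and put ρ = k/(n−k). By Lemma 4, candidate 1 has the same probability θ in the following two profiles, for all small ε > 0.

- The first k agents are at 1/2−ε and the others are at 1. The prediction is the unique optimum. As ε → 0, SU(0) → k/2+(n−k) and SU(1) → k/2. Hence θ ≤ A′(1+ρ/2).
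- The first k agents are at 0 and the others are at 1/2+ε. As ε → 0, SU(1) → k+(n−k)/2 and SU(0) → (n−k)/2. Hence 1−θ ≤ B′(1+1/(2ρ)).

Add the two inequalities and take the infimum over positive rational ρ. □

Mechanism 2 meets this bound with equality, and it attains every feasible pair with α ≤ β. Indeed, such a pair has B′ ∈ [1/3,1), so some λ ∈ (0,1] gives B = B′, and Theorem 7 then gives A ≤ A′. At λ = 1 both ratios equal 3/2, the value obtained on a segment in [9].

## 5 Conclusions and Open Problems

For the social cost with worst-case candidate sets, geodesic spaces fall into two classes. On trees, the optimal trade-off valid for all n is (α−1)(β−1) = 1, and a universally GSP mechanism attains it. In every other geodesic space, a predicted optimal location cannot improve on random dictatorship unless robustness is unbounded. We also found the optimal randomized trade-off for the social utility of an obnoxious facility on the line. Several questions remain.

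1. What is the optimal trade-off for the maximum cost under strategy-proofness in expectation? Our results do not address this objective.
2. Theorem 5 concerns predictions of the optimal candidate. What can be achieved outside trees when every agent's location is predicted?
3. Can sampled committees give optimal trade-offs for two facilities with candidate locations? See [10, 11] for results without predictions.
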